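# Must a sample give up low discrepancy to classify well? Scrambled sequences reach the optimal worst-case rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study samples chosen in advance for learning a region inside the unit cube of dimension $s\ge2$. We prove that almost every Owen scrambling of a Halton, Sobol' or Faure sequence has worst-case classification error $O(N^{-\gamma/(\gamma+s-1)})$ for boundaries of Hölder smoothness $\gamma$, simultaneously for all $\gamma>1$. For convex regions containing a ball of fixed radius, the error is $O(N^{-2/(s+1)})$. No sample has a better order, and the sequence keeps its low discrepancy and its low dispersion. For $\gamma$ in a bounded range, we also construct such a sequence deterministically in polynomial time.

**Keywords:** active learning, classification, discrepancy, dispersion, scrambling.

## 1. Introduction

An oracle labels the points of $I^s=[0,1]^s$, with $s\ge2$. We must choose $N$ points before seeing any label, and then reconstruct the positive class.

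Gandar, Loosli and Deffuant [5] observed that the Koksma–Hlawka inequality, which justifies low discrepancy samples in regression, gives no information here. They proposed dispersion as the criterion instead. When a ball of fixed radius rolls on both sides of the boundary, they bounded the error by a multiple of the dispersion, which gives $N^{-1/s}$ at best. Random samples reach the better rate $N^{-2/(s+1)}$ for such boundaries [7, 9], but have poor discrepancy.

Do these criteria really conflict, or can one sequence have low discrepancy, dispersion of minimal order, and classification error of minimal order? We ask this in the worst case: the sequence is fixed first, and the target may be chosen to exploit its holes.

We show that one sequence can do all three. It also satisfies a one-sided substitute for the Koksma–Hlawka inequality, with an optimal remainder.

The second part gives the definitions and earlier results. The third proves the main theorem. The fourth removes the randomness, and the last discusses the limits of the results.

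## 2. Known bounds for low discrepancy samples stop at the rate of the grid

For a target $f$ and a classifier $g$, both with values $\pm1$, put
$$L(g)=\int_{I^s}|g-f|,\qquad \hat L(g)=\frac1N\sum_{i=1}^N|g(x_i)-f(x_i)|.$$
We write $D_N^*$ for the star discrepancy. The dispersion $\delta_N$ is the largest distance from a point of $I^s$ to the sample.

**The targets:**

Let $\gamma>1$ and $D=\lceil\gamma\rceil-1$. A function has Hölder norm at most $A$ if its derivatives of orders $0,\dots,D$ are bounded by $A$, and those of order $D$ are $(\gamma-D)$-Hölder with constant $A$. Consider the functions $F$ on $\mathbb R^s$ of norm at most $A$ such that
$$|F|+|\nabla F|\ge1\ \text{ everywhere},\qquad F\le0\ \text{ outside } I^s.$$
The class $\mathcal F(\gamma,A)$ consists of the classifiers with positive class $\{F>0\}$.

If a ball of radius $R$ rolls on both sides of the boundary of a region in $I^s$, that boundary is $C^{1,1}$ [17]. Truncating the signed distance places the region in $\mathcal F(2,A)$, with $A=A(R,s)$.

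**The best possible rate:**

For $A$ large enough, every sample and every algorithm have worst-case error at least $cN^{-\gamma/(\gamma+s-1)}$. We recall the classical argument [7].

Take a smooth region with a flat horizontal piece of boundary. Cut a small cube around this piece into at least $2N$ boxes of width $\rho\asymp N^{-1/(\gamma+s-1)}$ and height $\rho^\gamma$. In some horizontal tier, at least half of the boxes are empty. Translate the flat piece to the middle of that tier, and add a smooth bump of height $c\rho^\gamma$ in each empty box. No label changes, but the volume changes by $c'\rho^\gamma$.

Cutting empty caps from one of a family of concentric balls likewise gives $cN^{-2/(s+1)}$ for convex targets (compare [15]).

**Balanced sequences and scrambling:**

Fix bases $b_1,\dots,b_s\ge2$. An *elementary interval* in coordinate $k$ is an interval $[ab_k^{-j},(a+1)b_k^{-j})\subset[0,1)$ with integers $a,j\ge0$. An *elementary box* is a product of such intervals. A sample is *$v$-dense* if it meets every elementary box of volume at least $v$.

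A sequence is *balanced* if, for every $N$ and every elementary box $E$, the number of its first $N$ terms in $E$ is $N\operatorname{vol}(E)+O(1)$, uniformly. Halton sequences are balanced. So are all $(t,s)$-sequences, including those of Sobol' and Faure [10].

The first $N$ terms of a balanced sequence are $O(1/N)$-dense, and
$$D_N^*=O(N^{-1}\log^sN),\qquad \delta_N=O(N^{-1/s}).\tag{1}$$
For the first bound, round an anchored box to $O(\log N)$ digits and split it into $O(\log^sN)$ elementary boxes. The second follows from density.

Owen's *scrambling* [11] attaches an independent uniform permutation of the digits to each elementary interval of each coordinate. Each digit of a number is transformed by the permutation of the interval that its preceding digits define. This permutes the elementary boxes of each shape, so it almost surely preserves density and balance.

**Earlier bounds:**

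The discrepancy with respect to convex sets is $O(N^{-1/s})$ for Halton points [8] and for planar nets [1]. Every lattice sample has an empty slab of width $cN^{-1/s}$ [12]. Kronecker sequences do better on planar convex sets of strictly positive curvature [3], which excludes flat boundaries. The mean-square bounds for scrambled nets [6] concern one target fixed before the scrambling. Well-separated sets that meet long thin tubes are studied in [2], without a discrepancy requirement.

We know of no published result giving a low discrepancy sequence with the optimal worst-case classification rate.

**Balance alone is not enough:**

Take the planar Faure sequence in a prime base $b\ge3$, with $q=b^j$ and $N=b^{2q-1}$. The digits of the two coordinates are the coefficients of $p(z)$ and $p(z+1)$, where $p\in\mathbb F_b[z]$ has degree at most $2q-2$.

By Lucas' theorem, $b$ divides $\binom{i}{q-1}$ for $q\le i\le2q-2$. The two coordinates therefore have the same $q$-th digit, and the strip $1\le b^q(x_1-x_2)\le2$ is empty. A smooth bump inside this strip forces an error $cN^{-1/2}$, as for a grid.

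## 3. Scrambling makes a balanced sequence optimal for classification

The usual proof for independent points is a union bound over all boundaries. It does not transfer to scrambled points, because at resolution $h$ a scrambling contains only $O(1/h)$ random choices, while the class has entropy of order $h^{-(s-1)/\gamma}$. We follow the boundary along diagonals instead.

**Theorem 1:**

*Let $X$ be a $v$-dense sample, with $v\le1/2$, and let $D\ge1$ be an integer. With probability at least $1-sv^2$, the scrambled sample $X'$ has the following properties.*

*(a) For all $\gamma\in(D,D+1]$, all $A$ and all $f,g\in\mathcal F(\gamma,A)$,*
$$\operatorname{vol}\{f\ne g\}\le C\Big(v\,\#\{x\in X':f(x)\neq g(x)\}+v^{\gamma/(\gamma+s-1)}\Big).$$

*(b) When $D=1$, every convex body $K\subset I^s$ containing a ball of radius $r>0$ satisfies*
$$\operatorname{vol}\big(K\setminus\operatorname{conv}(K\cap X')\big)\le Cv^{2/(s+1)}.$$

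*The constants depend only on $s$, the bases, and $(\gamma,A)$ or $r$.*

**Corollary:**

*Almost every scrambling of a balanced sequence satisfies (1) and has the following properties for all $N$. For all $\gamma>1$, all $A$ and all $f,g\in\mathcal F(\gamma,A)$,*
$$L(g)\le C\big(\hat L(g)+N^{-\gamma/(\gamma+s-1)}\big).\tag{2}$$
*For convex targets as in (b), the hull of the positive points has error at most $CN^{-2/(s+1)}$. The constants depend on the scrambled sequence and on $(\gamma,A)$ or $r$.*

The corollary follows by taking $v=C/N$ and applying the Borel–Cantelli lemma for each $D$.

**Proof of Theorem 1:**

Put $\sigma=s-1$ and $\ell=\log(1/v)$. In steps 1–3, constants depend only on $s$, $D$ and the bases. From step 5 on we may assume $v$ small, since otherwise it suffices to enlarge $C$.

**1. Preparation.** We use the following fact.

(P) There is $\kappa>0$ such that, given at most $s$ polynomials of degree at most $D$ on a cube of $\mathbb R^\sigma$, there is a subcube of relative side $\kappa$ on which each has modulus at least $\kappa$ times its maximum modulus on the cube.

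To see this, scale to the unit cube, discard zero polynomials, and normalise the others to maximum modulus 1. By compactness their product has modulus at least $c$ somewhere. Each factor is at least $c$ in modulus there, and their gradients are uniformly bounded.

Choose a vertical coordinate, say the last, and a scale $\rho=2^{-l}$, $l\ge0$. For $k\le\sigma$, let $\rho_k$ be the largest elementary length in coordinate $k$ not exceeding $\rho$. Put
$$h=\Lambda v/(\rho_1\cdots\rho_\sigma),\qquad z_k=x_k/\rho_k,\qquad y=x_s/h,$$
where $\Lambda\ge1$ is a constant fixed in step 2. We consider only scales with $h\le1$. In the new units, every elementary box of volume at least $1/\Lambda$ contains a sample point.

A *cell* is a unit cube of the integer grid in the variables $z$. The *layer* of a polynomial $P$ over a set $Q$ is
$$\{(z,y):z\in Q,\ |y-P(z)|<1/2\}.$$
We use only polynomials of degree at most $D$ with integer coefficients, and only layers contained in $I^s$.

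In steps 2 and 3 we condition on all vertical permutations, and on the horizontal permutations attached to intervals of original length greater than $\rho$. The points above a cell then depend only on the permutations acting inside its sides. In particular, cells whose sides are pairwise distinct in every horizontal coordinate behave independently.

**2. A layer is hit with probability bounded below.** For the layer of $P$ over a cell $Q$, we construct a variable $S\ge0$ that depends only on the permutations acting inside the sides of $Q$. It vanishes when the layer is empty, and
$$\mathbb ES\ge c,\qquad \mathbb ES^2\le C.\tag{3}$$

Expand $\partial_kP$ at the lower corner of $Q$, and let $\nu_k$ be the sum of the moduli of its coefficients. Suppose that $\nu=\nu_1$ is the largest. Since $0\le P\le1/h$ on $Q$, we have $\nu\le C/h$. By (P), there is an elementary box $Q'\subset Q$, of fixed size, on which
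$$\kappa_1\nu_k\le|\partial_kP|\le\nu_k\qquad(k\le\sigma),$$
with a constant $\kappa_1>0$.

Let $\nu_0$ be a large constant. If $\nu\le\nu_0$, the layer contains an elementary box of volume at least $c(\nu_0)$. For $\Lambda$ large it is always occupied, and we take $S=1$.

Suppose $\nu>\nu_0$. Put $V(\tau)=\tau\prod_k\min(1,\tau/\nu_k)$, and let $\tau\ge1$ be the least power of two with $V(\tau)\ge1$. Then $V(\tau)\le2^s$ and $\tau\le2\nu^{\sigma/s}$. Thus $\tau/\nu$ is as small as we wish, and in particular $\tau\le1/h$.

Partition $Q'$ into elementary boxes $J$ with the following sides:

- $\varepsilon_1$ is the smallest elementary length that is at least $10\tau/(\kappa_1\nu)$;
- for $k\ge2$, $\varepsilon_k$ is the largest elementary length exceeding neither $\tau/(s\nu_k)$ nor the $k$-th side of $Q'$.

We have $\varepsilon_k\asymp\min(1,\tau/\nu_k)$, so there are $\asymp\tau$ boxes. If two of them have different sides in coordinate $k$, then $\varepsilon_k\nu_k\ge c\tau$.

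Let $I_J$ be the longest vertical elementary interval of length at most $\tau$ containing the value of $P$ at the centre of $J$. The box $J\times I_J$ has volume $\asymp V(\tau)\asymp1$, with constants independent of $\Lambda$. Fix $\Lambda$ large enough that all these boxes are occupied, and select in each the sample point $(z,y)$ of least index.

Round $z$ down to a point $z^*$ of an elementary grid with steps of order $c'h$. Here $c'$ is small enough that each step is at most $\min(\varepsilon_k,1/(8s\nu))$. Say that $J$ *succeeds* if $|y-P(z^*)|\le1/4$. The selected point then lies in the layer. Let $S$ be the number of successes.

Condition further on the permutations that determine which points lie in which $J$. Each selected $z$ is uniform in its box. Fix $y,z_2^*,\dots,z_\sigma^*$. As a function of the first coordinate, $P-y$ is monotone, has modulus at most $2\tau$ at the midpoint of the side, and varies by at least $5\tau$ on each half. It therefore lies in $[-1/4,1/4]$ on an interval of length $\asymp1/\nu$, which contains several grid steps. So $J$ succeeds with probability $\asymp1/\tau$.

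Now let $J'\ne J$, and choose a coordinate $k$ in which their sides differ. The $k$-th coordinate of the point of $J'$ is independent of all the other coordinates of the two points. Given those, $J'$ succeeds with probability at most $C/(\varepsilon_k\nu_k)\le C/\tau$. Both boxes thus succeed with probability at most $C/\tau^2$. This proves (3).

For a small rational constant $\theta>0$, put
$$W(Q,P)=\tfrac12\big(1+(1-\theta S)^2\big).$$
Then $W\ge1/2$, and $W=1$ if the layer is empty. By (3), $\mathbb EW\le\omega^{-3}$ for some rational constant $\omega>1$.

**3. One potential for all boundaries.** Let $n\ge n_0$ be a power of two, where $n_0$ is a large constant. A *block* is a cube $a+[0,n)^\sigma$ with $a\in n\mathbb Z^\sigma$. A *state* $(a,P)$ is a block together with a polynomial whose layer over it lies in $I^s$. The state is *poor* if this layer contains at most $n^\sigma\log_2\omega$ sample points.

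Split the block into $n^{\sigma-1}$ transversals. Each consists of the $n$ cells with relative positions $(i,i+j_2,\dots,i+j_\sigma)\bmod n$, for $0\le i<n$. Define
$$Y(a,P)=\omega^{2n}\sum_{\text{transversals}}\ \prod_{Q\text{ in the transversal}}W(Q,P).$$
Independence gives $\mathbb EY\le n^{\sigma-1}\omega^{-n}$. In a poor state, some transversal has at most $n\log_2\omega$ cells with an occupied layer. Hence $Y\ge\omega^n$ for poor states.

A *chain* is a sequence of states $(a_1,P_1),\dots,(a_q,P_q)$ with
$$a_{i+1}-a_i=g_in(1,\dots,1),\qquad g_i\ge1.$$
Let $c_{i,\alpha}$ be the coefficients of $P_{i+1}-P_i$ expanded at $a_{i+1}$. They are integers. Give the chain the weight
$$\prod_{i\le q}Y(a_i,P_i)\ \prod_{i<q}\Big(g_i^{-2}\prod_\alpha(1+|c_{i,\alpha}|)^{-2}\Big).$$

The factors $Y$ of a chain are independent, and the factor in parentheses has a bounded sum over all possible next states. For $n_0$ large, the chains of length $q$ starting at a given state therefore have total expected weight at most $2^{-q}$.

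The coefficients of $P$ at $a$ are $O(1/h)=O(1/v)$. So the number of states, over all scales and all $n$, is at most $v^{-B}$ for a constant $B$. Let $Z$ be the total weight of all chains, over all scales and all $n$. Then $\mathbb EZ\le v^{-B}$.

Call the scrambling *good* for the chosen vertical coordinate if $Z\le v^{-B-2}$. By Markov's inequality, it is good for all $s$ coordinates with probability at least $1-sv^2$. We assume this from now on. The rest of the proof is deterministic.

**4. Poor states are rare along a boundary.** Consider poor states with the same scale, the same $n$ and distinct blocks. Suppose that, for any two of them,
$$\text{the coefficients of }P'-P\text{ at }a'\text{ are }O(|a'-a|^{D+1}).\tag{4}$$
We claim that, once $n$ exceeds a constant, their blocks have total measure, in the original units, at most
$$C(e^{-\epsilon n}+\rho\ell).\tag{5}$$
The constants, including $\epsilon>0$, may depend on the one in (4). Moreover, no poor state exists for $n\ge C_0\ell$.

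The last assertion follows from $\omega^n\le Y\le Z$. For (5), note that the $q$ states on one diagonal form a chain. Its weight is at most $Z$, so
$$qn\log\omega\le(B+2)\ell+C\sum_{i<q}\log(g_in).$$
Use $\log g\le\epsilon n+ge^{-\epsilon n}$ and $\sum g_i\le C/(n\rho)$. For $\epsilon$ small and $n$ large, the terms $\epsilon n$ and $\log n$ are absorbed by the left side. This leaves
$$qn\le C\ell+Ce^{-\epsilon n}/(n\rho).$$
There are $O((n\rho)^{1-\sigma})$ diagonals, and each block has measure at most $(n\rho)^\sigma$. This proves (5).

**5. The region between two graphs.** Let $\psi,\varphi$ have bounded Hölder norms of order $\gamma$ on a fixed cube $U\subset\mathbb R^\sigma$. Suppose that the region $\Omega$ strictly between their graphs lies in $I^s$. We show that
$$\operatorname{vol}(\Omega)\le Cv\,\#(X'\cap\Omega)+Cv^{\gamma/(\gamma+\sigma)}.\tag{6}$$

Choose $\rho\asymp v^{1/(\gamma+\sigma)}$, so that $h\asymp\rho^\gamma$, and pass to the new units. The derivatives of order $D$ of $\psi$ and $\varphi$ still have bounded Hölder constants. Put $u=\varphi-\psi$.

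Let $n^*$ be the least power of two that is at least $C_0\ell$. For each power of two $T\ge T_0$, let $n=n(T)$ be the largest power of two satisfying $n\le n^*$ and $C_1n^\gamma\le T$. We take $C_1$ large, and then $T_0$ large. Define
$$E_T=\{z\in U:|u(z)|\ge3T/\kappa\},$$
and let $\mathcal B_T$ be the set of blocks in $U$ on which $|u|\ge2T$ throughout.

Let $z\in E_T$. Since $n^*\rho\to0$, some cube of side $2n/\kappa$ inside $U$ contains $z$. On it, $u$ is within $T$ of its Taylor polynomial at $z$. By (P), the cube contains a subcube of side $2n$ on which $|u|\ge2T$, and hence a block of $\mathcal B_T$. It follows that
$$|E_T|\le Cn^\sigma\,\#\mathcal B_T.$$

Consider the blocks of $\mathcal B_T$ with $u>0$; the others are symmetric. Let $P_a$ be the Taylor polynomial of $\psi$ at the corner $a$, with its coefficients rounded to integers. On the block, $|P_a-\psi|\le Cn^\gamma\le T/8$. For the integers $j\in[5T/4,7T/4]$, the layers of $P_a+j$ are therefore disjoint and lie in the shell
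$$\Omega_T=\Omega\cap\{T<|y-\psi(z)|<2T\}.$$

For fixed $j$, the states $(a,P_a+j)$ satisfy (4), by Taylor's formula. Step 4 bounds the poor ones, and each of the others contributes at least $cn^\sigma$ points. Summing over $j$ gives
$$T|E_T|\le C\,\#(X'\cap\Omega_T)+CT\rho^{-\sigma}(e^{-\epsilon n}+\rho\ell)\,\mathbf 1_{n<n^*}.$$

The shells are disjoint, and $T\asymp n^\gamma$ when $n<n^*$. Hence
$$\int_U|u|\le CT_0|U|+C\sum_TT|E_T|\le C\,\#(X'\cap\Omega)+C\rho^{-\sigma}(1+\rho\ell^{\gamma+1}).$$
The quantity $\rho\ell^{\gamma+1}$ is bounded. Returning to the original units multiplies volumes by $\Lambda v$, which gives (6).

**6. Proof of (a).** The functions defining $\mathcal F(\gamma,A)$ form a compact set in $C^1([-1,2]^s)$. It therefore suffices to prove (a), with a uniform constant, in a neighbourhood of each pair $(F,G)$.

If $FG<0$ somewhere, all nearby pairs disagree on a fixed elementary box. That box contains at least $c/v$ sample points, and (a) follows.

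Otherwise $FG\ge0$. Both functions have nonzero gradient at their zeros, so they have the same zero set $\Sigma\subset I^s$, with positively proportional gradients on it. Around each point of $\Sigma$, choose a vertical coordinate $k$ and a box with cubical base such that:

- $\partial_kF$ and $\partial_kG$ have the same sign and are bounded away from zero in the box;
- both functions are positive on one horizontal face and negative on the other.

The interiors of finitely many such boxes cover $\Sigma$, and $FG$ is bounded below by a positive constant on the rest of $I^s$.

These conditions persist for nearby pairs. By the implicit function theorem, the two boundaries in each box are then graphs with uniformly bounded Hölder norms. The classifiers disagree strictly between the graphs, so that region lies in $I^s$. Apply (6) in each box and sum.

**7. Proof of (b).** Put $H=\operatorname{conv}(K\cap X')$. For $p\in\partial K$, let $r(p)$ be the largest radius of a ball in $K$ that touches $p$. Schütt and Werner [16] proved that, for $t\le r$, the set $\{r(p)\ge t\}$ has at least the fraction $(1-t/r)^{s-1}$ of the area of $\partial K$. Hence
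$$\operatorname{area}\{r(p)<t\}\le Ct.\tag{7}$$

When $r(p)>0$, let $e(p)$ be the outer unit normal. Let $d(p)$ be the supremum of the $d\in(0,r(p)]$ for which $p-d\,e(p)\notin H$, and put $d(p)=0$ if there are none.

Let $K_d$ be the convex set of centres of balls of radius $d$ in $K$. For $d\le r(p)$, the point $p-d\,e(p)$ is the projection of $p$ onto $K_d$. Every point of $K$ at distance $d$ from $\partial K$ arises in this way. Projections are 1-Lipschitz, so the coarea formula gives
$$\operatorname{vol}(K\setminus H)\le\int_{\partial K}d(p).$$
The identity minus a projection is also 1-Lipschitz. Thus, when $r(p),r(p')\ge t$,
$$|e(p)-e(p')|\le|p-p'|/t,\qquad 0\le e(p)\cdot(p-p')\le|p-p'|^2/t.\tag{8}$$

By (7), the points with $r(p)<2v^{1/(s+1)}$ contribute $O(v^{2/(s+1)})$ to the integral. For the others, fix a dyadic $t\in[v^{1/(s+1)},1]$ and consider the points with $t\le r(p)<2t$. Splitting into $2s$ symmetric cases, we may assume $e_s(p)\ge s^{-1/2}$. By convexity, distances between these points are comparable to their horizontal distances. Choose
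$$\rho\asymp(vt)^{1/(s+1)},\qquad\text{so that}\qquad h\asymp\rho^2/t.$$

Suppose $Th<d(p)\le2Th$, with $T$ large. Take $d\in(Th,2Th]$, $d\le r(p)$, with $x=p-d\,e(p)\notin H$. Some closed half-space with $x$ on its boundary misses $K\cap X'$. It contains half of the ball $B(x,d)\subset K$, so $d\le Cv^{1/s}=o(t)$.

The half-space cuts an empty cap from the ball of radius $t$ touching $p$. Let $\alpha$ be the angular radius of this cap, and $\beta$ the angle between its axis and $e(p)$. Define $\alpha_0$ by $\cos\alpha_0=1-d/t$. Then $\cos\alpha=\cos\alpha_0\cos\beta$, so $\alpha\ge\max(\alpha_0,\beta-\alpha_0)$. The cap therefore contains a cap of angular radius $\alpha_0$ whose axis is within $2\alpha_0$ of $e(p)$.

In the new units, the sphere near $p$ is a graph with bounded second derivatives. The smaller cap contains a band of thickness $cT$ under this graph, over a cube of side $c\sqrt T$ at distance $O(\sqrt T)$ from the projection of $p$.

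Take a block in this cube, with $n$ comparable to a sufficiently small multiple of $\sqrt T$. Lower the tangent plane at its corner by $cT/2$, and round its coefficients. The resulting layer lies in the band, so we obtain a poor state.

Its polynomial differs from the tangent plane at $p$ by an affine function whose coefficients at the corner are $O(n^2)$. Keep one such state per block. By (8), these states satisfy (4) with $D=1$. By step 4, the points $p$ under consideration have area at most $C(e^{-c\sqrt T}+\rho\ell)$, and there are none if $T>C\ell^2$.

Use this bound for dyadic $T\ge C\log^2(2/t)$, and (7) for smaller depths. We obtain
$$\int_{t\le r(p)<2t}d(p)\le Ch\big(t\log^2(2/t)+\rho\ell^3\big)\le Cv^{\frac2{s+1}}\Big(t^{\frac2{s+1}}\log^2(2/t)+v^{\frac3{(s+1)^2}}\ell^3\Big).$$
The sum over the $O(\ell)$ dyadic values of $t$ is $O(v^{2/(s+1)})$. ∎

**Conclusion:**

For almost every scrambling, any classifier in $\mathcal F(\gamma,A)$ that fits the labels of a target in this class has the optimal order of error. Under the rolling-ball condition, the bound $N^{-1/s}$ of [5] becomes $N^{-2/(s+1)}$.

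Inequality (2) also tolerates mistakes of the oracle. If $k$ labels are wrong, an empirical risk minimiser in the class disagrees with the target at no more than $2k$ sample points. Its error is then $O(k/N+N^{-\gamma/(\gamma+s-1)})$.

## 4. An optimal sequence can be computed without randomness

**Theorem 2:**

*Fix $s\ge2$ and $\Gamma\ge2$. There is a sequence that satisfies (1), the convex bound of the corollary, and (2) for all $1<\gamma\le\Gamma$ and all $A$. A deterministic algorithm computes its first $N$ terms in time $N^{O(1)}$, with an exponent depending on $s$ and $\Gamma$.*

**Proof:**

We use conditional expectations, with a pessimistic estimator in the sense of Raghavan [13].

**1. One size and one vertical coordinate.** Take the first $b^m$ Faure points in a prime base $b\ge s$. They form a $(0,m,s)$-net, so they are $v$-dense for $v=b^{-m}$. Leave the vertical coordinate $k$ unscrambled. This is allowed, because the estimates in steps 2 and 3 above hold for every choice of vertical permutations.

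Because of the rounding to $z^*$, only permutations attached to intervals of original length at least $cv$ affect $Z$. There are $O(1/v)$ of them. We fix them in order of decreasing length, and set all the others to the identity.

For each $D<\Gamma$ and each scale $2^{-l}$, define $\Phi_{D,l}$ as follows. Until all permutations of intervals longer than $2^{-l}$ are fixed, it is the number of states at that scale. Afterwards, it is the conditional expectation of the total weight of the chains at that scale. By step 3, the switch does not increase $\Phi_{D,l}$.

Write $B_D$ for the constant $B$ of step 3. The sum
$$\Phi=\sum_Dv^{B_D}\sum_l\Phi_{D,l}$$
starts at a value of at most $\Gamma$. By averaging, each permutation has a value that does not increase $\Phi$, and we choose such a value. At the end $Z\le\Gamma v^{-B_D}$ for every $D<\Gamma$. For large $m$, the resulting net $X_{m,k}$ is therefore good for coordinate $k$ and all these $D$.

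**2. Computing $\Phi$.** There are $v^{-O(1)}$ states. Testing whether a layer lies in the cube, and finding $Q'$, are semialgebraic questions of fixed size. They take polynomial time.

Whether a point has the least index in its elementary box of a given shape does not depend on the scrambling. So $S$ is a sum of polynomially many indicators, each depending on $O(m)$ scrambled digits of one specified point. The conditional joint law of these digits for two points is an explicit product. Enumerating its outcomes gives the conditional expectation of $W$.

Along a transversal or a chain, the factors depend on disjoint sets of permutations. They remain independent when some permutations are fixed. Thus $\Phi_{D,l}$ is a sum of path weights in an acyclic graph of polynomial size. Dynamic programming computes it exactly, with rational numbers of polynomial length.

**3. The sequence.** Concatenate $X_{1,1},\dots,X_{1,s},X_{2,1},\dots,X_{2,s},\dots$, each in its original order.

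On an anchored box, a complete $(0,m,s)$-net has counting error $O(m^{s-1})$ [10]. The last, incomplete net has counting error $O(m^s)$, by balance. The total is $O(\log^sN)$.

For large $N$, the first $N$ terms contain $X_{m,1},\dots,X_{m,s}$ for some $m$ with $b^m\asymp N$. This gives the dispersion bound. Steps 5–7 of the previous proof then apply, with $X_{m,k}$ used whenever coordinate $k$ is vertical. ∎

## 5. Conclusion and discussion

At the level of rates, there is no need to choose between discrepancy, dispersion and classification error. One sequence serves for regression through the Koksma–Hlawka inequality, and for classification through (2).

The results also support part of the proposal in [5]. The only hypothesis of Theorem 1 is a dispersion condition, measured with boxes, as in [14], instead of balls. This condition is not sufficient by itself, as the Faure example shows, but it becomes sufficient after scrambling.

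The absence of logarithmic factors comes from the chain count, which adapts the counting used for greedy lattice animals [4]. Empty layers may exist, but no single boundary can follow many of them.

Our constants are not explicit, and the algorithm of the fourth part is not meant for practical use. Inequality (2) is one-sided and concerns classifiers in a bounded smoothness class, with the positive class inside the cube. It does not by itself give a guarantee for an unconstrained SVM. We do not know whether a sequence given by a simple closed formula has all three properties.
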